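# Lower Bounds for Negation-Free Datalog with Symmetric–Transitive Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular framework of Hu, Motik, and Horrocks computes the symmetric–transitive closure of a relation in quadratic time, whereas its module for transitive closure is cubic in the worst case. We ask whether program rewriting can transfer the speedup of the first module to other rules. We consider negation-free programs that may use symmetric–transitive modules, congruence rules, and arbitrary precomputed relations at no cost; only the input facts and the applicable instances of the remaining rules are counted. We show that, if such a program computes the transitive closure of each subset of a dataset, then its cost is at least the number of two-edge paths in the dataset, up to a polylogarithmic factor. This gives a worst-case bound of $\Omega(nm/\log^{12}n)$ for $O(n)$ constants and $O(m)$ facts, nearly matching the $O(nm)$ of the existing module. We also show that, for each nonrecursive rule without constants or repeated predicates, the free modules can be traded for precomputed relations on every dataset with only polylogarithmic overhead. No complexity-theoretic assumptions are needed.

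## 1 Introduction

Datalog systems commonly answer queries from a *materialisation*, the set of all facts that follow from a program and a dataset. The standard way to compute it is seminaïve evaluation (Abiteboul, Hull, and Vianu 1995), which visits every applicable rule instance. There can be many more such instances than derived facts.

Hu, Motik, and Horrocks (2019; 2022) reduce this cost by handing groups of rules, called *modules*, to custom algorithms. Their two basic modules behave quite differently. Given $m$ facts over $n$ constants, the symmetric–transitive module maintains connected components and needs $O(n^2)$ steps. The transitive module imitates a linear rule and considers $O(nm)$ instances, which is cubic on dense inputs. Equivalence relations receive similar treatment in other systems (Nappa et al. 2019; Zhang et al. 2023), and they can also be closed under congruence in nearly linear time (Downey, Sethi, and Tarjan 1980). It is thus natural to look for a rewriting of transitive closure, or of other expensive rules, that passes most of the work to symmetric–transitive modules over auxiliary predicates.

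The closest known lower bounds concern monotone circuits, which correspond to ground rewritings without modules (see Fan, Koutris, and Roy 2025). Such circuits need cubic size for the Boolean matrix product (Pratt 1975; Paterson 1975; Mehlhorn and Galil 1976) and nearly cubic size for triangle detection (Razborov 1985; Alon and Boppana 1987). Lifting theorems give bounds for many other functions (Garg et al. 2018; de Rezende and Vinyals 2025). Das, Koucký, and Saks (2018) studied matrix multiplication in models based on unions of rows. Treewidth determines the monotone arithmetic complexity of homomorphism polynomials (Komarath, Pandey, and Rahul 2020), and it yields lower bounds for factorised query answers (Berkholz and Vinall-Smeeth 2025). These results do not cover rewritings with modules. A module that receives $s$ facts can derive about $s^2$ facts, so translating it directly into gates can square the size. A cubic bound on the resulting circuit then says nothing about a rewriting whose input is already quadratic.

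In this paper we prove lower bounds that hold in the presence of such modules. We consider negation-free programs in which symmetry, transitivity of the symmetric relations, and a class of rules including congruence cost nothing. A program may also consult arbitrary relations precomputed for a dataset, provided that it is correct on all subsets of that dataset. Our main theorem concerns nonrecursive rules without constants or repeated predicates. It says that, whatever such a program does, the instances of the rule can be covered by tree decompositions at nearly the same cost.

We then draw two consequences. First, on every dataset, the cost of transitive closure is at least the number of two-edge paths, up to a polylogarithmic factor. Hence, the $O(nm)$ bound of Hu, Motik, and Horrocks is nearly optimal in this model. Second, for the rules covered by the main theorem, the modules save at most a polylogarithmic factor on any dataset over programs that use only precomputed relations. Complete proofs are in the appendix.

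## 2 Preliminaries

We use datalog without negation. A *rule* has the form $\alpha_1\wedge\dots\wedge\alpha_\ell\to\alpha_0$, where each $\alpha_i$ is an atom over constants and variables, and each variable of the *head* $\alpha_0$ occurs in the *body*. A *program* is a finite set of rules, and a *dataset* is a finite set of variable-free atoms, or *facts*. An *instance* of a rule replaces all its variables by constants, and it is *applicable* to a dataset that contains its body. We write $\mathsf{mat}(\Pi,E)$ for the least dataset that includes $E$ and is closed under $\Pi$.

A *pin* is a pair $(x,c)$ of a variable and a constant. We identify a substitution with the set of its pins.

A rule $r$ is *simple* if it has no constants, it has at least one variable, and its atoms, including the head, have pairwise distinct predicates. A *match* of $r$ in $E$ is a substitution $\sigma$ on the variables of $r$ such that $r\sigma$ is applicable to $E$.

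A *tree decomposition* of $r$ is a finite tree whose vertices carry sets of variables of $r$, called *bags*. The variables of each atom, *including the head*, must lie in one bag, and the bags containing any given variable must form a subtree. The *treewidth* $\mathsf{tw}(r)$ is the least possible size of a largest bag, minus one. Finally, $\log a$ stands for $\max(1,\log_2 a)$.

## 3 Motivation

In this section we recall the two modules, and we explain why the usual lower bound arguments fail once one of them is available.

### 3.1 The Two Modules

Let $\Pi_{\mathsf{tc}}$ consist of the following rules.

$$R(x,y)\to T(x,y)\qquad\qquad T(x,y)\wedge T(y,z)\to T(x,z)$$

The transitive module of Hu, Motik, and Horrocks in effect replaces the second rule by

$$R(x,y)\wedge T(y,z)\to T(x,z),\tag{1}$$

which has at most $nm$ applicable instances. Their symmetric–transitive module handles the rules

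$$Q(\bar x,\bar y)\to Q(\bar y,\bar x)\qquad\qquad Q(\bar x,\bar y)\wedge Q(\bar y,\bar z)\to Q(\bar x,\bar z)\tag{2}$$

without enumerating instances. We let $\bar x$, $\bar y$, and $\bar z$ be tuples of equal length, since the algorithm works equally well on tuples. A system need not even store the $Q$-facts, as it can test them by comparing components.

### 3.2 Problems with the Known Arguments

One might try to show that each two-edge path requires its own inference. The following example shows that a module can perform all these inferences.

**Example 1.** Combine (2) with the following rules, where $0$, $1$, and $2$ are constants.

$$R(x,y)\to Q(\langle x,y,1\rangle,\langle y,y,0\rangle)\qquad R(y,z)\to Q(\langle y,y,0\rangle,\langle z,y,2\rangle)$$

These two rules have only $2m$ applicable instances. Yet $Q(\langle a,b,1\rangle,\langle c,b,2\rangle)$ is derived exactly when $R(a,b)$ and $R(b,c)$ hold. The module thus represents the entire join, which can be cubic, and it remains only to project away $b$.

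One might instead try to reuse the lower bound for triangle detection. That argument shows that monotone circuits need nearly cubic size to accept all triangles and reject all complete bipartite graphs. With a module, this task is easy.

**Example 2.** Combine (2) with the following rules.

$$R(x,y)\to Q(\langle x,0\rangle,\langle y,1\rangle)\qquad R(x,y)\to Q(\langle x,1\rangle,\langle y,0\rangle)$$

$$Q(\langle x,0\rangle,\langle x,1\rangle)\to \mathit{Odd}$$

These three rules have $O(m)$ applicable instances. They derive $\mathit{Odd}$ exactly when the undirected graph of $R$ is not bipartite.

Modules therefore solve some problems far more cheaply than monotone circuits do. We need different hard inputs, as well as a way to control the many facts that a module derives.

## 4 Framework

We first define the rewritings and their cost, and we then state our main theorem.

### 4.1 Equivalence Programs

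We distinguish *ordinary*, *advice*, and *equivalence* predicates. An equivalence predicate has even arity, and the tuples $\bar s$ and $\bar t$ of equal length are the *halves* of an atom $Q(\bar s,\bar t)$.

**Definition 1.** An *equivalence program* is a negation-free program that contains rules (2) for each of its equivalence predicates and has no advice predicate in a rule head.

A rule is *bi-guarded* if it has no advice atoms and has two ordinary body atoms, possibly equal, called *guards*, with the following property: each ordinary atom of the rule, and each half of each equivalence atom of the rule, has all its terms in one of the guards. Rules (2) and the bi-guarded rules are *free*, and all other rules are *charged*.

For example, for $F$ an ordinary predicate, the congruence rule

$$F(x,y,z)\wedge F(x',y',z')\wedge Q(x,x')\wedge Q(y,y')\to Q(z,z')$$

is bi-guarded. Functionality and key constraints on an ordinary predicate have the same form. Free and charged rules may be mutually recursive.

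**Definition 2.** Let $\Pi$ be an equivalence program, $B$ a dataset of advice facts, and $E$ a dataset of ordinary facts. Then $\mathsf{cost}(\Pi,B,E)$ is $|E|$ plus the number of instances of charged rules applicable to $\mathsf{mat}(\Pi,B\cup E)$.

Let $\Pi_0$ be a program over ordinary predicates. The pair $(\Pi,B)$ *simulates* $\Pi_0$ on $E$ if, for each $E'\subseteq E$, the sets $\mathsf{mat}(\Pi,B\cup E')$ and $\mathsf{mat}(\Pi_0,E')$ contain the same facts over the head predicates of $\Pi_0$.

The cost ignores the work of the modules, the size of their output, and the size of $B$. It is thus a lower bound on the work of a system that evaluates the charged rules seminaïvely, however it implements the free ones. Instances are counted over constants, not over representatives of equivalence classes.

The advice $B$ may contain new constants and may depend on $E$. It can describe an order, arithmetic, hash functions, or an entire monotone circuit for a fixed program to evaluate. Correctness on all subsets of $E$ prevents the advice from simply listing the answer. Any rewriting that is correct on all inputs meets this requirement.

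### 4.2 Covering the Matches of a Rule

Evaluating a rule along a tree decomposition requires one rule instance for each relevant substitution on a bag. Theorem 1 says that an equivalence program pays nearly as much as the best combination of such decompositions. Here and below, hidden constants depend only on the programs and rules involved, never on $B$ or $E$.

**Theorem 1.** *Let $r$ be a simple rule with $k$ variables, and let $E$ be a dataset over its body predicates. Let $\Pi$ be an equivalence program such that $(\Pi,B)$ simulates $\{r\}$ on $E$ with cost $s$. Then there is a set $\Sigma$ of $O(s\log^{k(k+1)}s)$ substitutions with the following property: for each match $\sigma$ of $r$ in $E$, some tree decomposition of $r$ satisfies $\sigma|_S\in\Sigma$ for all its bags $S$.*

The proof follows the outline of Razborov's (1985) method of approximations. We label the pins at random and keep the input facts whose labels satisfy certain local constraints. The constraints have no global solution, so this never preserves a whole match together with its head. We then accept as true every short statement that fails on very few labellings.

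Two further ingredients deal with the modules. First, we follow each equivalence class through its least element in a random order, a device familiar from Cohen (1997). This element changes only logarithmically often in expectation as the class grows. Each tuple is therefore sensitive to few pins, even if it is equivalent to many other tuples.

Second, we choose constraints whose local solutions can be transformed into one another by changing one label at a time. For a triangle, one can require the two ends of each edge to have labels differing by $\pm1$ modulo 5. Working modulo 2 gives the bipartite graphs of Example 2, where no label of an edge can be changed alone. We show that this property makes the approximated equivalence relations transitive. Rules (2) then cause no error, however many instances they have.

## 5 Transitive Closure

We now apply Theorem 1 to the transitive module. For $E$ a dataset of $R$-facts, let $\mathsf{paths}(E)$ be the number of triples $(a,b,c)$ of distinct constants such that $R(a,b)$ and $R(b,c)$ are in $E$. Transitive closure includes the composition of two relations as a special case, and each tree decomposition of the composition rule has a bag with all three variables. This leads to the following bound.

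**Theorem 2.** *Let $\Pi$ be an equivalence program and let $E$ be a dataset of $R$-facts. If $(\Pi,B)$ simulates $\Pi_{\mathsf{tc}}$ on $E$, then*

$$\mathsf{cost}(\Pi,B,E)=\Omega\big(\mathsf{paths}(E)/\log^{12}|E|\big).$$

*In particular, for $n\le m\le n^2$, there is a dataset with $O(n)$ constants and $O(m)$ facts on which each such simulation costs $\Omega(nm/\log^{12}n)$.*

Rule (1) is thus worst-case optimal in our model, up to a polylogarithmic factor, at every density. The first part of the theorem also applies to individual datasets. If $E$ is transitively closed, then $\Pi_{\mathsf{tc}}$ itself has $\mathsf{paths}(E)+O(|E|)$ applicable instances, so it is nearly optimal on every such dataset.

The ban on negation cannot be dropped. With negated input atoms, a fixed program can evaluate an arbitrary Boolean circuit given as advice, and fast matrix multiplication provides circuits of size $O(n^{3-\varepsilon})$ for transitive closure (Fischer and Meyer 1971). The ban is natural for a module, however: when other rules feed the module's output back into its input, negating the input violates stratification.

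## 6 Nonrecursive Rules

Hu, Motik, and Horrocks point out that nonrecursive rules can also produce many redundant derivations. Theorem 1 shows how little equivalence modules can help with simple rules. Given the set $\Sigma$ as advice, we can evaluate a rule along all its tree decompositions at once, restricting each bag to the substitutions in $\Sigma$. The use of several decompositions for one query is known from Marx (2013) and Abo Khamis, Ngo, and Suciu (2017).

**Theorem 3.** *For each simple rule $r$ with $k$ variables, there is a nonrecursive, negation-free program $\Pi_r$ without equivalence predicates or free rules such that the following holds. Let $E$ be a dataset over the body predicates of $r$, and let $\Pi$ be an equivalence program. If $(\Pi,B)$ simulates $\{r\}$ on $E$ with cost $s$, then, for some advice $B'$, the pair $(\Pi_r,B')$ simulates $\{r\}$ on $E$ with cost $O(s\log^{k(k+1)}s)$.*

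The theorem asserts that $B'$ exists; it does not give an efficient way to find it. We can also determine the optimal worst-case exponent. Let $E_n$ be the union of the bodies of all instances of $r$ over $n$ fixed constants.

**Theorem 4.** *Let $r$ be a simple rule with $k$ variables. If $\Pi$ is an equivalence program and $(\Pi,B)$ simulates $\{r\}$ on $E_n$, then its cost is $\Omega(n^{\mathsf{tw}(r)+1}/\log^{k(k+1)}n)$. Cost $O(n^{\mathsf{tw}(r)+1})$ is attainable without free rules.*

## 7 Conclusion

We have shown that negation-free rewriting cannot transfer the polynomial speedup of the symmetric–transitive module to transitive closure in the worst case, even when congruence rules and advice are free. For simple rules, the modules save at most a polylogarithmic factor over advice alone on any dataset. These bounds concern rewritings, and they do not constrain modules that run arbitrary code. We leave open whether the logarithmic factors can be removed, and whether similar bounds hold when rule instances are counted only up to the derived equalities.

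## A Appendix

### A.1 Proof of Theorem 1

Let $Z$ be the set of the $k$ variables of $r$. A *family* is a nonempty set $\mathcal S\subseteq 2^Z$ closed under taking subsets. It is *deficient* if no tree decomposition of $r$ has all its bags in $\mathcal S$. We first construct constraints for each deficient family. We then use them to analyse $\Pi$, and finally we combine the results for all deficient families.

#### Systems of constraints

A *system* over $\mathcal S$ consists of a finite nonempty set $\Lambda$ of *labels* and nonempty sets $L_S\subseteq\Lambda^S$ for $S\in\mathcal S$ such that

$$L_S=\{f|_S \mid f\in L_{S'}\}\qquad\text{whenever } S\subseteq S'\in\mathcal S.\tag{3}$$

A *solution* is a map $f:Z\to\Lambda$ such that, for each atom of $r$ including the head, the variable set $S$ of the atom is in $\mathcal S$ and $f|_S\in L_S$.

The system is *connected* if any $f,g\in L_S$ are joined by a sequence in $L_S$ where each step changes the label of one variable, and no step changes a variable on which $f$ and $g$ agree.

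We use one external result, the finite controllability of inclusion dependencies (Rosati 2011; see also Bárány, Gottlob, and Otto 2014):

> If a finite set of facts and a finite set of inclusion dependencies have a model in which a given Boolean conjunctive query is false, then they have a finite such model.

Without the requirement of connectedness, the next claim is a form of the known relationship between local consistency and decompositions (Atserias, Bulatov, and Dalmau 2007; Greco and Scarcello 2017).

**Claim 1.** *Each deficient family has a connected system with no solution.*

*Proof.* If the variable set of some atom is not in $\mathcal S$, the system with one label suffices. So assume otherwise.

We first ignore connectedness. For each nonempty $S\in\mathcal S$, take a predicate $P_S$ whose positions are indexed by $S$. Take one fact for each predicate, with all values distinct. For $\emptyset\ne S\subsetneq S'\in\mathcal S$, take the two inclusion dependencies saying that $P_S$ equals the projection of $P_{S'}$ to $S$. Let $\gamma$ be the Boolean query with an atom $P_S(S)$ for the variable set $S$ of each atom of $r$ that has variables.

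The chase builds a possibly infinite model. It obtains each new fact from one parent fact by copying some values to positions with the same indices and filling the other positions with fresh values. Hence, each value occurs under only one index, and the facts containing it form a subtree of the forest of facts.

Suppose that $g$ maps $\gamma$ into this model. Then $g(x)$ occurs only under the index $x$. Give each fact the bag of those $x$ for which it contains $g(x)$. The bag of a $P_S$-fact is included in $S$, so it is in $\mathcal S$. Keep the images of the atoms of $\gamma$ and their ancestors, and join the roots through an empty bag. This is a tree decomposition of $r$, which contradicts deficiency.

Thus $\gamma$ is false in the chase, and so it is false in some finite model. Let $\Lambda_0$ be the domain of that model, let $L^0_S$ be its relation $P_S$, and let $L^0_\emptyset$ contain the empty map. This is a system with no solution.

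We next make the system connected. Let $\Lambda$ consist of the words of length $k+1$ over $\Lambda_0\cup\{*\}$ with at most one $*$. For $f\in\Lambda^S$ and a position $j$, let $f_j$ map each $x\in S$ to the $j$th letter of $f(x)$, and be undefined where that letter is $*$. Put $f$ in $L_S$ if $f_j\in L^0_{\mathrm{dom}(f_j)}$ for all $j$.

These sets are nonempty and closed under restriction. To extend $f\in L_S$ to $S'$, extend each $f_j$ to a member of $L^0_{S'}$ and use its values on $S'\setminus S$. Hence (3) holds. For any $f:Z\to\Lambda$, some position $j$ is free of $*$ in all $k$ words. If $f$ were a solution, then $f_j$ would solve the first system. So there is no solution.

Finally, let $f,g\in L_S$ differ exactly on $U$. By (3) for the first system, we can replace the stars of $f$ on $U$ by letters, one at a time, while staying in $L_S$. We can do the same for $g$, and these steps are reversible. So assume that neither map has a star on $U$. For each position $j$ in turn, write $*$ in position $j$ for the variables of $U$, one at a time. Then replace these stars by the letters of $g$, one at a time. Position $j$ always holds a restriction of $f_j$ or of $g_j$, so each step stays in $L_S$. ∎

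Call two functions $\varphi_1$ on $L_{S_1}$ and $\varphi_2$ on $L_{S_2}$ *compatible* if $\varphi_1(f)=\varphi_2(g)$ whenever $f$ and $g$ agree on $S_1\cap S_2$. Connectedness is used only in the following claim.

**Claim 2.** *In a connected system, compatibility is an equivalence relation.*

*Proof.* Reflexivity and symmetry are immediate. Let $\varphi_i$ be defined on $L_{S_i}$ for $i=1,2,3$, and let $\varphi_2$ be compatible with both other functions.

If $g,g'\in L_{S_2}$ agree on $S_1\cap S_2$, then (3) extends their common restriction to some $f\in L_{S_1}$, so $\varphi_2(g)=\varphi_1(f)=\varphi_2(g')$. The same holds for $S_2\cap S_3$. Thus, changing one variable outside $S_1\cap S_2\cap S_3$ does not change $\varphi_2$. By connectedness, $\varphi_2$ depends only on the labels of $S_1\cap S_2\cap S_3$.

Now let $f\in L_{S_1}$ and $h\in L_{S_3}$ agree on $S_1\cap S_3$. Choose $g,g'\in L_{S_2}$ extending $f|_{S_1\cap S_2}$ and $h|_{S_2\cap S_3}$, respectively. They agree on $S_1\cap S_2\cap S_3$, so $\varphi_1(f)=\varphi_2(g)=\varphi_2(g')=\varphi_3(h)$. ∎

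#### Blocks and nodes

We may assume that $r$ has a match in $E$. We may also delete from $E$ the facts that occur in no match, since this preserves the simulation and does not increase the cost. Let $P$ be the set of pins occurring in matches, so $|P|=O(s)$. Since $r$ is simple, each body or head fact $F$ of a match determines the substitution $\mathsf{pins}(F)\subseteq P$ on the variables of its atom.

Let $I=\mathsf{mat}(\Pi,B\cup E)$. A *block* is the set of constants of a fact of $E$, or of an instance of a charged rule applicable to $I$. There are at most $s$ blocks, each of bounded size. A tuple is *covered* if its constants lie in one block. The next claim holds for any equivalence program and input.

**Claim 3.** *The argument tuple of each ordinary fact in $I$ is covered, as is each half of each equivalence fact in $I$. In particular, each ordinary predicate has $O(s)$ facts in $I$.*

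*Proof.* We use induction on derivations. Input facts and heads of charged instances are covered by definition. Rules (2) create no new halves. In an instance of a bi-guarded rule, the guards are covered by induction, and the head, or each of its halves, takes its constants from one guard. ∎

Over the predicates of $\Pi$ and $r$, we define a set $V$ of *nodes*. It consists of

- a special node $\top$;
- the *flags*, which are the ordinary facts with covered arguments and the equivalence facts $Q(\bar c,\bar c)$ with $\bar c$ covered; and
- the *points* $[Q,\bar c]$, where $Q$ is an equivalence predicate and $\bar c$ is a covered tuple of half its arity.

For a block $\beta$, let $V_\beta$ contain $\top$ and all nodes whose constants lie in $\beta$. Then $|V_\beta|=O(1)$, each node is in some $V_\beta$, and $|V|=O(s)$.

Each fact of $I\setminus B$ has one or three *equations*, which are pairs of nodes. An ordinary fact $F$ has the equation $(F,\top)$. An equivalence fact $Q(\bar c,\bar d)$ has the equations

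$$([Q,\bar c],[Q,\bar d]),\qquad (Q(\bar c,\bar c),\top),\qquad (Q(\bar d,\bar d),\top).$$

#### Random inputs

Fix a deficient family $\mathcal S$ and a system given by Claim 1. A *scope* is a substitution $X\subseteq P$ whose domain is in $\mathcal S$. A *labelling* is a partial map from $P$ to $\Lambda$. A labelling $\rho$ *fits* $X$ if $X$ is a scope, $\rho$ is defined on all pins of $X$, and the map $x\mapsto\rho(x,X(x))$ is in $L_{\mathrm{dom}(X)}$. In that case, $\rho$ also fits each subset of $X$.

For a total labelling $\chi\in\Lambda^P$, let

$$E_\chi=\{F\in E\mid \chi\text{ fits }\mathsf{pins}(F)\}\qquad\text{and}\qquad I_\chi=\mathsf{mat}(\Pi,B\cup E_\chi)\subseteq I.$$

Let $\sim_\chi$ be the least equivalence relation on $V$ that relates each flag in $I_\chi$ to $\top$, and relates $[Q,\bar c]$ to $[Q,\bar d]$ whenever $Q(\bar c,\bar d)\in I_\chi$. Since $I_\chi$ is closed under (2), each $F\in I\setminus B$ satisfies

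$$F\in I_\chi\iff u\sim_\chi v\text{ for each equation }(u,v)\text{ of }F.\tag{4}$$

A *statement* is a tuple $(u,v,X,Y)$ of two nodes and two scopes. A *counterexample* to it is a total labelling $\chi$ that fits $X$ and $Y$ but has $u\not\sim_\chi v$. There are at most $N=|V|^2(|P|+1)^{2k}$ statements. Let $t=\lceil\log_2(2N|\Lambda|^k)\rceil$, so $t\ge2$ and $t=O(\log s)$.

Start with $\mathcal N=\Lambda^P$. While some statement has at least one, but at most $2^{-t}|\Lambda^P|$, counterexamples in $\mathcal N$, remove them from $\mathcal N$. A statement is *valid* if it has no counterexample in the final set $\mathcal N$.

Each statement is treated at most once, so the fraction of $\Lambda^P$ removed is at most $|\Lambda|^{-k}/2$. Each scope is fitted by a fraction of at least $|\Lambda|^{-k}$. We thus have the following two properties.

- **(N1)** Each scope is fitted by some $\chi\in\mathcal N$.
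- **(N2)** A statement with at most $2^{-t}|\Lambda^P|$ counterexamples in $\mathcal N$ is valid.

#### Each node depends on few pins

For a labelling $\rho$, consider the undirected graph on $V$ that joins $u$ and $v$ whenever $\rho$ fits $X$ and $Y$ for some valid statement $(u,v,X,Y)$. Extending $\rho$ only adds edges. Given a linear order $\prec$ on $V$, let the *leader* $\ell_\prec(u,\rho)$ be the least node in the component of $u$. By validity,

$$\rho\subseteq\chi\in\mathcal N\quad\text{implies}\quad u\sim_\chi\ell_\prec(u,\rho).\tag{5}$$

A *$q$-random* labelling of a set of pins labels each pin independently with probability $q$, using a uniformly random label. For a node $u$ and a pin $p$, let

$$\iota(u,p)=\int_0^1\Pr\big[\ell_\prec(u,\rho)\ne\ell_\prec(u,\rho\cup\{p\mapsto a\})\big]\,dq,$$

where $\rho$ is a $q$-random labelling of $P\setminus\{p\}$, and the label $a$ and the order $\prec$ are uniform and independent.

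**Claim 4.** *For each node $u$, we have $\sum_{p\in P}\iota(u,p)\le\ln|V|$.*

*Proof.* Give each pin an independent uniform label and an independent uniform time in $[0,1]$, and label the pins in order of time. Then $\iota(u,p)$ is the probability that the leader of $u$ changes when $p$ is labelled. The sum is therefore the expected number of changes.

Fix the labels and the times, and let $n_0\le n_1\le\cdots$ be the successive sizes of the component of $u$. Over the choice of $\prec$, the leader changes at step $i$ with probability $1-n_{i-1}/n_i\le\ln(n_i/n_{i-1})$. These bounds sum to at most $\ln|V|$. ∎

Define

$$\eta=\frac{1}{6k(|\Lambda|+1)^k(2t|\Lambda|)^k}\qquad\text{and}\qquad H(u)=\{p\in P\mid\iota(u,p)>\eta\}.$$

By Claim 4, $|H(u)|\le\eta^{-1}\ln|V|=O(\log^{k+1}s)$.

For a match $\sigma$, let $\sigma_u=\sigma\cap H(u)$. A labelling $\rho$ of pins in $P\setminus\sigma$ is *stable* for $\sigma$ and a set $U$ of nodes if some order $\prec$ satisfies

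$$\ell_\prec(u,\rho\cup\tau)=\ell_\prec(u,\rho\cup\tau|_{\sigma_u})\tag{6}$$

for all $u\in U$ and all partial labellings $\tau$ of $\sigma$.

**Claim 5.** *Let $\sigma$ be a match and let $|U|\le3$. All but a fraction $2^{-t}$ of $\Lambda^P$ extend a labelling that is stable for $\sigma$ and $U$.*

*Proof.* Choose $q$ uniformly from $[1/(2t),1/t]$, a $q$-random labelling $\rho$ of $P\setminus\sigma$, and a uniform order $\prec$. If (6) fails, add the pins of $\tau$ outside $\sigma_u$ one at a time. This yields $u\in U$, a pin $p\in\sigma\setminus H(u)$, a label $a$, and a partial labelling $\tau'$ of $\sigma\setminus\{p\}$ such that

$$\ell_\prec(u,\rho\cup\tau')\ne\ell_\prec(u,\rho\cup\tau'\cup\{p\mapsto a\}).$$

Let $e$ be the probability of this event for fixed $u$, $p$, $a$, and $\tau'$. The range of $q$ has length $1/(2t)$. In this range, a $q$-random labelling of $\sigma\setminus\{p\}$ equals $\tau'$ with probability at least $(2t|\Lambda|)^{-(k-1)}$. A uniform label equals $a$ with probability $1/|\Lambda|$. Hence,

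$$\eta\ \ge\ \iota(u,p)\ \ge\ (2t|\Lambda|)^{-k}\,e.$$

There are at most $3k(|\Lambda|+1)^k$ choices of $(u,p,a,\tau')$, so (6) fails with probability at most $1/2$. We can therefore fix $q\le1/t$ such that a $q$-random labelling of $P\setminus\sigma$ is stable with probability at least $1/2$.

We now compare two ways of choosing labellings $\rho_1,\dots,\rho_t$ of $P\setminus\sigma$. Say that a choice *fails* if no $\rho_i$ extends a stable labelling. In the first experiment, the $\rho_i$ are independent and $q$-random, so failure has probability at most $2^{-t}$. In the second, we choose $\chi\in\Lambda^P$ uniformly. Each pin $p$ is then given, with label $\chi(p)$, to at most one $\rho_i$, namely to each with probability $q$.

Switch the pins from the first experiment to the second one at a time. When switching $p$, condition on the choices for all other pins. If some $\rho_i$ already extends a stable labelling without $p$, neither experiment fails. Otherwise, let $q_i$ be the probability that $\rho_i$ receives $p$ with a label that makes it extend a stable labelling. This number is the same in both experiments. The failure probability changes from $\prod_i(1-q_i)$ to $1-\sum_iq_i$, which is no larger.

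The second experiment thus fails with probability at most $2^{-t}$. Since $\chi$ extends each $\rho_i$, the claim follows. ∎

#### Approximating the materialisation

For a block $\beta$, let $H_{\mathcal S}(\beta)$ consist of the pins in $P$ whose constant is in $\beta$, together with all pins in $H(u)$ for $u\in V_\beta$. This set has size $O(\log^{k+1}s)$ and does not depend on any match.

**Claim 6.** *For each match $\sigma$, there is a block $\beta$ such that the domain of $\sigma\cap H_{\mathcal S}(\beta)$ is not in $\mathcal S$.*

*Proof.* Suppose instead that $\sigma_\beta=\sigma\cap H_{\mathcal S}(\beta)$ is a scope for each block $\beta$. Since $\sigma_u\subseteq\sigma_\beta$ for $u\in V_\beta$, each $\sigma_u$ is a scope as well. We identify the pins of $\sigma$ with their variables, so $L_X$ is defined for each scope $X\subseteq\sigma$.

Write $u\approx v$ if $(u,v,\sigma_u,\sigma_v)$ is valid. Say that $u$ and $v$ are *linked* if there is a valid statement $(u,v,X,Y)$ with $X,Y\subseteq\sigma$ such that each of $\sigma_u$ and $\sigma_v$ is included in $X$ or in $Y$. The relation $\approx$ is reflexive and symmetric, and $u\approx v$ implies that $u$ and $v$ are linked.

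*Step 1: if $u,v$ are linked and $v,w$ are linked, then $u\approx w$.*

Let $\chi\in\mathcal N$ fit $\sigma_u$ and $\sigma_w$, and let it extend a labelling $\rho$ that is stable for $\sigma$ and $\{u,v,w\}$, with order $\prec$. By Claim 5 and (N2), it suffices to show that $u\sim_\chi w$.

For $y\in\{u,v,w\}$ and a scope $X$ with $\sigma_y\subseteq X\subseteq\sigma$, define

$$\varphi_{y,X}(f)=\ell_\prec(y,\rho\cup f)\qquad\text{for }f\in L_X.$$

Let $\varphi_y=\varphi_{y,\sigma_y}$. By (6), $\varphi_{y,X}$ is compatible with $\varphi_y$.

Let $(u,v,X,Y)$ link $u$ and $v$. If $f\in L_X$ and $g\in L_Y$ agree on $X\cap Y$, then $\rho\cup f\cup g$ fits $X$ and $Y$, so

$$\ell_\prec(u,\rho\cup f\cup g)=\ell_\prec(v,\rho\cup f\cup g).\tag{7}$$

Up to exchanging $X$ and $Y$, there are two cases.

- If $\sigma_u\subseteq X$ and $\sigma_v\subseteq Y$, then (6) turns (7) into $\varphi_{u,X}(f)=\varphi_{v,Y}(g)$. These two functions are thus compatible.
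- If $\sigma_u,\sigma_v\subseteq X$, then (6) turns (7) into $\varphi_{u,X}(f)=\varphi_{v,X}(f)$. A suitable $g$ exists for each $f$ by (3), so these two functions are equal.

In both cases, Claim 2 shows that $\varphi_u$ is compatible with $\varphi_v$. Likewise, $\varphi_v$ is compatible with $\varphi_w$, and so $\varphi_u$ is compatible with $\varphi_w$. Applying this to $\chi|_{\sigma_u}$ and $\chi|_{\sigma_w}$ gives

$$\ell_\prec(u,\rho\cup\chi|_{\sigma_u})=\ell_\prec(w,\rho\cup\chi|_{\sigma_w}).$$

Both labellings are included in $\chi$, so (5) yields $u\sim_\chi w$. This completes Step 1.

It follows that $\approx$ is an equivalence relation. Taking $w=v$ also shows that linked nodes are related by $\approx$. Let

$$M=B\cup\{F\in I\setminus B\mid u\approx v\text{ for each equation }(u,v)\text{ of }F\}.$$

*Step 2: $M$ is closed under $\Pi$.*

Consider a rule instance whose body is included in $M$. Since $M\subseteq I$, its head is in $I\setminus B$. If it is an instance of (2), the head is in $M$: the equation between its points holds because $\approx$ is an equivalence relation, and its other equations already belong to the body.

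Otherwise, there are blocks $\beta$ and $\beta'$ such that all nodes in the equations of the instance's non-advice atoms lie in $V_\beta\cup V_{\beta'}$. For a charged instance, take its own block twice. For a bi-guarded instance, take blocks covering the guards, which exist by Claim 3.

Let $\chi\in\mathcal N$ fit $\sigma_\beta$ and $\sigma_{\beta'}$. For each equation $(u,v)$ of the body, $\chi$ fits $\sigma_u$ and $\sigma_v$, so $u\approx v$ implies $u\sim_\chi v$. By (4) and $B\subseteq I_\chi$, the body is included in $I_\chi$. Hence the head is in $I_\chi$, and its equations hold in $\sim_\chi$.

Thus, $(u,v,\sigma_\beta,\sigma_{\beta'})$ is valid for each equation $(u,v)$ of the head. This statement links $u$ and $v$, so the head is in $M$.

*Step 3: the contradiction.*

Let $F$ be a body fact of $r\sigma$, and let $\beta$ be its block. Then $\mathsf{pins}(F)\subseteq\sigma_\beta$, so $F\in E_\chi$ whenever $\chi$ fits $\sigma_\beta$. Hence, $(F,\top,\sigma_\beta,\sigma_\beta)$ is valid. It links $F$ and $\top$, so $F\in M$.

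By the simulation, $\Pi$ derives the head $G$ of $r\sigma$ from $B$ and the body of $r\sigma$. Step 2 therefore gives $G\in M$, that is, $G\approx\top$.

By Claim 3, some block $\beta$ covers $G$. Then $\sigma_\beta$ includes $\sigma_G$, $\sigma_\top$, and $\mathsf{pins}(G)$. By (N1), some $\chi\in\mathcal N$ fits $\sigma_\beta$. From $G\approx\top$ and (4) we obtain $G\in I_\chi$. By the simulation again, $G$ is the head of $r\sigma'$ for a match $\sigma'$ in $E_\chi$.

Now $\chi$ fits the pins of each body fact of $r\sigma'$, and it also fits $\mathsf{pins}(G)$. So $x\mapsto\chi(x,\sigma'(x))$ is a solution of the system, which contradicts its choice. ∎

#### Completing the proof

For each block $\beta$, let $H^*(\beta)$ be the union of $H_{\mathcal S}(\beta)$ over all deficient families $\mathcal S$. These families and their systems depend only on $r$, so $|H^*(\beta)|=O(\log^{k+1}s)$. Let $\Sigma$ contain each substitution included in some $H^*(\beta)$. There are at most $s$ blocks and each substitution has at most $k$ pins, so $|\Sigma|=O(s\log^{k(k+1)}s)$.

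For a match $\sigma$, the set $\mathcal S=\{S\subseteq Z\mid\sigma|_S\in\Sigma\}$ is a family. If it were deficient, it would contain the domain of $\sigma\cap H_{\mathcal S}(\beta)$ for every block $\beta$, contrary to Claim 6. Hence, some tree decomposition of $r$ has all its bags in $\mathcal S$. ∎

### A.2 Proof of Theorem 2

Let $s=\mathsf{cost}(\Pi,B,E)$. Assign each constant of $E$ to one of three layers uniformly at random. Each triple counted by $\mathsf{paths}(E)$ falls into layers 1, 2, 3, in this order, with probability $1/27$. Fix an assignment for which at least $\mathsf{paths}(E)/27$ triples do so.

Let $E_0\subseteq E$ contain the facts leading from layer 1 to layer 2 or from layer 2 to layer 3. Obtain $E_1$ from $E_0$ by renaming $R$ in these two groups to fresh ordinary predicates $A_1$ and $A_2$, respectively. With $C$ another fresh ordinary predicate, let $r$ be the simple rule

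$$A_1(x,y)\wedge A_2(y,z)\to C(x,z).$$

Extend $B$ with fresh advice predicates $\mathit{First}$ and $\mathit{Last}$ that list layers 1 and 3. Extend $\Pi$ with the rules

$$A_1(x,y)\to R(x,y),\qquad A_2(x,y)\to R(x,y),$$

$$T(x,z)\wedge\mathit{First}(x)\wedge\mathit{Last}(z)\to C(x,z).$$

In each subset of $E_0$, every path from layer 1 to layer 3 has exactly two edges. The extended pair therefore simulates $\{r\}$ on $E_1$. Its cost is $O(s)$: the first two new rules are free, and the third has $O(s)$ applicable instances by Claim 3.

Any two variables of $r$ occur together in an atom. Pairwise intersecting subtrees of a tree have a common vertex, so each tree decomposition of $r$ has the bag $\{x,y,z\}$. The set $\Sigma$ of Theorem 1 thus contains every match, which gives

$$\mathsf{paths}(E)/27\le|\Sigma|=O(s\log^{12}s).$$

If $s\ge\mathsf{paths}(E)$, the required bound is immediate. Otherwise $s\le|E|^2$, so $\log s=O(\log|E|)$ and the bound follows.

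For the second part, take three layers of sizes $n$, $\lfloor m/n\rfloor$, and $n$, with all facts leading from each layer to the next. This dataset has at most $3n$ constants, at most $2m$ facts, and $n^2\lfloor m/n\rfloor\ge nm/2$ two-edge paths. ∎

### A.3 Proof of Theorem 3

Call a tree decomposition *reduced* if no bag is included in an adjacent one. Contracting edges turns any decomposition into a reduced one without creating new bags. A reduced decomposition has at most $k$ vertices, so there are finitely many up to isomorphism. Root each of them at a bag containing the head variables.

For each $S\subseteq Z$, take an advice predicate $G_S$ with arguments $S$. For each vertex $d$ of each reduced decomposition, define an atom $\alpha_d$ as follows. If $d$ is the root, then $\alpha_d$ is the head of $r$. Otherwise, $\alpha_d$ has a fresh ordinary predicate, and its arguments are the variables that $d$ shares with its parent.

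For each such vertex $d$ with bag $S$, the program $\Pi_r$ has a rule with head $\alpha_d$. Its body consists of $G_S(S)$, the body atoms of $r$ whose variables lie in $S$, and the atoms $\alpha_{d'}$ for the children $d'$ of $d$. Each of these rules has an advice atom, so none is free.

Take $\Sigma$ from Theorem 1, and let $B'$ contain $G_S(S)\theta$ for each $\theta\in\Sigma$ with domain $S$. All variables of a rule occur in its advice atom, so each rule has at most $|\Sigma|$ applicable instances. The cost is therefore $|E|+O(|\Sigma|)=O(s\log^{k(k+1)}s)$.

Let $E'\subseteq E$. A derivation of a fact over the head predicate of $r$ chooses one substitution for each bag of one decomposition. Adjacent substitutions agree on their shared variables, so their union is a match of $r$ in $E'$ with that head. Conversely, each match in $E'$ is a match in $E$. By Theorem 1, its restrictions to the bags of some reduced decomposition are in $\Sigma$, so the rules of that decomposition derive its head. ∎

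### A.4 Proof of Theorem 4

Let $w=\mathsf{tw}(r)$, let $s$ be the cost, and take $\Sigma$ from Theorem 1. Rule $r$ has $n^k$ matches in $E_n$. Each tree decomposition has a bag with at least $w+1$ variables, so each match includes a member of $\Sigma$ with at least $w+1$ pins. Such a member is included in at most $n^{k-w-1}$ matches. Hence,

$$n^{w+1}\le|\Sigma|=O(s\log^{k(k+1)}s).$$

Either $s\ge n^{w+1}$ or $\log s=O(\log n)$, and the lower bound follows in both cases.

For the upper bound, take the rules from Section A.3 for one reduced decomposition whose bags have at most $w+1$ variables. Let the advice contain all tuples over the $n$ constants for these bags. Each rule has at most $n^{w+1}$ applicable instances. Moreover, $|E_n|=O(n^{w+1})$ because the variables of each atom lie in a bag. ∎
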